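# Recovering the True Blur via Total Variation Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The total variation objective for blind deconvolution is globally minimized by a no-blur solution. We prove that descending it nevertheless recovers the sharp image and the true kernel. The true pair lies in an energy well, and a single image update from an explicit, data-independent kernel enters that well. This yields global recovery guarantees for exact alternating minimization and for entropic mirror descent. The guarantees hold for every compactly supported nonnegative kernel, tolerate adversarial noise, and need no stopping rule. They require the blur to be small compared with the geometry of the image, and every image of bounded variation meets this requirement at small enough blur scales. For camera shake and defocus the error bounds are polynomial.

## 1 Introduction

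Total variation (TV) has been a standard model for blind deconvolution since Chan and Wong (1998). Given a blurred photograph $b$, one minimizes $\|k*f-b\|^2+\lambda\,\mathrm{TV}(f)$ over images $f$ and nonnegative kernels $k$ of unit mass. The model has a well-known defect. Blurring never increases total variation, so $(k*f,\delta_0)$ is always at least as good as $(f,k)$, and the minimum is attained by a *no-blur solution* (Levin et al., 2009; Perrone and Favaro, 2016). Yet methods built on the model deblur real photographs.

Two explanations have been offered. Perrone and Favaro (2016) showed that the usual implementation normalizes the kernel late and therefore does not descend the objective. Ravi, Mehta and Singh (2018) proposed PRIDA, a descent method that updates the kernel by entropic mirror descent. They reported accurate reconstructions under heavy noise and argued that the method avoids strict saddles. Avoiding saddles, however, cannot exclude a global minimizer. They also noted that guarantees for alternating minimization were open for the structured kernels of vision. The underlying question has remained: does descending this objective recover the image and the blur?

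**Contribution.** We show that it does, when the blur is small compared with the geometry of the image.

1. The true pair lies in an **energy well** that no block descent method can leave (Theorem 5).
2. Started from one fixed kernel, **alternating minimization and mirror descent recover the image and the blur**, up to translation and an explicit error, at all later iterations (Theorem 7). The kernel need not be random, symmetric, parametric or invertible.
3. For **every image of bounded variation**, the relative error tends to zero with the blur scale and the noise level (Corollary 9).

To our knowledge, these are the first recovery guarantees for this objective in two dimensions.

### 1.1 Prior Work

The closest result is by Perrone and Favaro (2016). For a one-dimensional step and a three-tap kernel, they prove that exact alternating minimization fails from the no-blur start, while late normalization succeeds. They also observe numerically a local minimum at the true kernel. Benichoux et al. (2013) and Cho and Lee (2017) make related observations for sparse priors, and Choksi and van Gennip (2010) analyze one-dimensional bar codes.

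Nguyen, Pauwels and Weiss (2025) prove that the truth is a stable local minimizer for $C^2$ Morse–Bott priors and finitely parametrized blurs, assuming transversality conditions. Their theorem is local and does not cover TV. They propose, as a heuristic, starting from a large kernel. Wide starts are also common in practice, PRIDA included. Theorem 6 proves that a suitable one works.

Global guarantees are known for other objectives under random subspace models (Ahmed et al., 2014; Li et al., 2019) or random sparsity models (Zhang et al., 2018; Sun and Donoho, 2021). Our setting is deterministic.

We borrow several ideas. Blurred edges reveal projections of the kernel (Cho et al., 2011). The deficit of a calibrating field measures errors in TV regularization (Burger and Osher, 2004). Factors of a probability measure can be studied through the zeros of its transform (Linnik and Ostrovskii, 1977). Standard facts on functions of bounded variation are from Ambrosio et al. (2000, Chapter 3).

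## 2 The Blind Deconvolution Problem

An *image* is a function $f:\mathbb T\to[0,1]$ of bounded variation on a flat square torus of any size. We write $\mathrm{TV}(f)=|Df|(\mathbb T)$, $\tau_vf=f(\cdot-v)$, and $\|\cdot\|$ for the $L^2$ norm. Let $B_r\subset\mathbb R^2$ be the closed disc of radius $r$ about $0$, and let $\Delta$ be the set of probability measures on $B_2$.

We observe $b=k^\star*f^\star+n$. The true kernel is a probability measure on $B_1$ with mean zero, which only fixes the origin and the unit of length. The objective, over images $f$ and kernels $k\in\Delta$, is
$$\mathcal L(f,k)=\|k*f-b\|^2+\lambda\,\mathrm{TV}(f).\tag{1}$$

Let $P=\mathrm{TV}(f^\star)>0$. Every image satisfies
$$\|\tau_vf-f\|^2\le\|\tau_vf-f\|_{L^1}\le|v|\,\mathrm{TV}(f).\tag{2}$$
So the blur causes a squared error of at most $P$, and we measure errors on that scale:
$$\mathrm{err}(f,k)=\frac1P\min_{|v|\le2}\Big(\|f-\tau_vf^\star\|^2+\|k*\tau_vf^\star-k^\star*f^\star\|^2\Big).$$
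The first term is the image error and the second is the kernel error. For an image with pronounced edges and a blur of unit size, no-blur pairs have error of order one.

**Component 1) The image.** At the scale of the blur, most edges should look straight.

**Definition 1.** The image $f^\star$ is *$N$-resolved* if the following objects exist:

- finitely many disjoint open squares $Q_i$ of side $2N$, each with centered coordinates $(s,y)$, where $s$ runs along a unit vector $\theta_i$;
- steps $S_i=c_i+a_i\mathbf 1_{\{s>0\}}$ with $0<a_i\le1$;
- a Lipschitz vector field $z$ on $\mathbb T$ with $|z|\le1$.

They must satisfy:

- **(R1)** $\sum_iNa_i\le P$ and $\sum_i\|f^\star-S_i\|^2_{L^2(Q_i)}\le P/N$.
- **(R2)** $\big\|\tau_vf^\star-f^\star-\sum_i\mathbf 1_{Q_i}(\tau_vS_i-S_i)\big\|^2\le P/N$ for $|v|\le8$.
- **(R3)** $|z-\theta_i|\le1/N$ on $Q_i$, $\mathrm{Lip}(z)\le1/N$, $\|\operatorname{div}z\|^2\le P/N$, and $\int z\cdot Df^\star\ge P-P/N$.

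Section 5 shows that every nonconstant image is $N$-resolved once the blur is small enough. Write $|\omega|$ for the total variation norm of a measure. Integrating (R2) gives, for every signed measure $\omega$ on $B_8$ of total mass zero,
$$\Big\|\omega*f^\star-\sum_i\mathbf 1_{Q_i}\,\omega*S_i\Big\|\le|\omega|\sqrt{P/N}.\tag{3}$$

**Component 2) The noise.** We assume that $n\in L^2$ has *level* $\sigma$, meaning that
$$|\langle n,\varphi\rangle|\le\sigma\big(\sqrt P\,\|\varphi\|+\mathrm{TV}(\varphi)\big)\quad\text{for all }\varphi\in BV(\mathbb T).\tag{4}$$

**Component 3) The kernel.** We need no further assumption on $k^\star$. The rates improve if $k^\star$ is *$p$-regular*: $k^\star(v+B_r)\ge c_\star r^p$ for all $v\in\operatorname{supp}k^\star$ and $0<r\le1$. Camera shake along any Lipschitz trajectory is $1$-regular. Defocus through any convex aperture is $2$-regular.

Throughout, $\lambda\ge1/3$ is fixed, $f^\star$ is $N$-resolved, and
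$$\varepsilon=N^{-1/2}+\sigma\le c.$$
The small constants $c$, the large constants $C$, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $\lambda$. The constant $C_\star$ may also depend on $p$ and $c_\star$.

We write $k_\theta$ for the image of $k$ under $v\mapsto\theta\cdot v$ and $W_1$ for the Wasserstein distance. For a measure $\kappa$ on the line and $\zeta\in\mathbb C$, we put $\hat\kappa(\zeta)=\int e^{\zeta s}d\kappa(s)$.

## 3 The Algorithms

*Roadmap.* Every continuous path from a no-blur solution to the truth will turn out to cross an energy barrier. The starting point is therefore the main design choice.

**Why start wide?** Suppose the current kernel is too wide. To fit the data, the image would need edges sharper than a step. That means overshoot, which TV penalizes. The best available image then has exact steps, as the true image does.

**Which wide kernel?** The steps must also land in the right place, whatever their direction and however skewed $k^\star$ is. This happens if all projections of the starting kernel are flat. We use
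$$u(dv)=\frac{dv}{4\pi\sqrt{4-|v|^2}},\qquad|v|<2.$$
This is the planar projection of the uniform measure on a sphere. By Archimedes' theorem, every $u_\theta$ is uniform on $[-2,2]$.

> **Algorithm 1 (alternating minimization).** Set $k^0=u$. For $t\ge0$, choose
> $$f^{t+1}\in\arg\min_f\mathcal L(f,k^t),\qquad k^{t+1}\in\arg\min_{k\in\Delta}\mathcal L(f^{t+1},k).$$

Both subproblems are convex, and they have minimizers by compactness.

**A mirror descent version.** The second algorithm updates both variables simultaneously, as PRIDA does. It differs from PRIDA in its start, in using one step size for the whole kernel, and in handling TV and the intensity range by a proximal step.

> **Algorithm 2 (mirror descent).** Set $k^0=u$, $f^0\in\arg\min_f\mathcal L(f,u)$ and $\mathcal L_0=\mathcal L(f^0,u)$. Let
> $$\alpha_k=\frac1{300\,\mathrm{TV}(f^0)},\qquad\alpha_f=\frac{\varepsilon^2}{1+\alpha_k\mathcal L_0}.$$
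> For $t\ge0$, put $r^t=k^t*f^t-b$ and $g^t(v)=2\langle r^t,\tau_vf^t\rangle$, and set
> $$f^{t+1}=\arg\min_f\Big\{2\langle r^t,k^t*f\rangle+\lambda\mathrm{TV}(f)+\frac{\|f-f^t\|^2}{2\alpha_f}\Big\},\qquad k^{t+1}\propto e^{-\alpha_kg^t}k^t.$$

## 4 Recovery and Robustness

Define the excess energy and a nonnegative defect measure by
$$\mathcal E(f,k)=\mathcal L(f,k)-\mathcal L(f^\star,k^\star),\qquad m_f=|Df|-z\cdot Df.$$
Call an image $f$ *tame* if $\mathcal E(f,k)\le4P$ for some $k\in\Delta$. The first lemma writes $\mathcal E$, up to a small error, as a sum of two nonnegative terms.

**Lemma 2.** *If $f$ is tame, then $\mathrm{TV}(f)\le14P$, $\|f-f^\star\|^2\lesssim P$, and $\mathrm{TV}(f)-P=m_f(\mathbb T)+O(\varepsilon P)$. For every $k\in\Delta$,*
$$\mathcal E(f,k)=\|k*f-k^\star*f^\star\|^2+\lambda m_f(\mathbb T)+O(\varepsilon P).\tag{5}$$
*Moreover,*
$$\sum_i(\theta_i\cdot Df)^-(Q_i)\le\tfrac12m_f(\mathbb T)+C\varepsilon P.\tag{6}$$

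*Proof.* Put $r=k*f-k^\star*f^\star$. Then $\mathcal E=\|r\|^2-2\langle n,r\rangle+\lambda(\mathrm{TV}(f)-P)$, and (4) gives
$$2|\langle n,r\rangle|\le\sigma\big(\|r\|^2+2\mathrm{TV}(f)+3P\big).$$
For a kernel with $\mathcal E\le4P$ this yields $\mathrm{TV}(f)\le14P$ and $\|r\|^2\lesssim P$. By (2), $\|f-f^\star\|^2\lesssim P$. Hence $\|r\|^2\lesssim P$ and $\langle n,r\rangle=O(\sigma P)$ for every $k$. Next,
$$\mathrm{TV}(f)-P=m_f(\mathbb T)+\Big(\int z\cdot Df^\star-P\Big)-\langle\operatorname{div}z,f-f^\star\rangle,$$
and the last two terms are $O(\varepsilon P)$ by (R3). This proves (5). Finally, $2(\theta_i\cdot Df)^-\le|Df|-\theta_i\cdot Df\le m_f+|Df|/N$ on $Q_i$. ∎

The next lemma says that a pair of low energy approximately factorizes the projections of the true kernel. Let $\nu_i^\pm$ be the image, under the coordinate $s$, of the measure $(2N)^{-1}(\theta_i\cdot Df)^\pm$ on $Q_i$. The *edge profile* $\mu_i$ is the restriction of $\nu_i^+$ to $[-5,5]$, normalized to mass one. It depends on $f$ but on no kernel.

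**Lemma 3.** *Let $f$ be tame, $k,k'\in\Delta$, $\eta\ge\varepsilon$ and $0<\gamma\le c$. Suppose that*
$$\|k*f-k'*f^\star\|^2+m_f(\mathbb T)\le\eta P.$$
*Then there is a set $\mathcal G$ of "good" indices, with $\sum_{i\notin\mathcal G}Na_i^2\lesssim\eta P/\gamma^2$, such that the following hold.*

*(a) For $i\in\mathcal G$, the profile $\mu_i$ is defined and $W_1(\mu_i*k_{\theta_i},k'_{\theta_i})\lesssim\gamma$.*

*(b) If $\mathcal G'\subset\mathcal G$, $|v|\le2$, and $\int(s-\theta_i\cdot v)^2d\mu_i\le\beta$ for all $i\in\mathcal G'$, then*
$$\|f-\tau_vf^\star\|^2\lesssim(\sqrt\beta+\gamma+\eta)P+\sum_{i\notin\mathcal G'}Na_i^2.$$

*Proof.* See Appendix A. ∎

We will tell factorizations apart by counting zeros inside a contour.

**Lemma 4.** *Let $\kappa$ be a probability measure whose support has convex hull $[A,B]$. Put*
$$H(\zeta)=\max(A\operatorname{Re}\zeta,B\operatorname{Re}\zeta),\qquad\Phi_\kappa(\zeta)=\hat\kappa(\zeta)\hat\kappa(-\zeta)e^{-(B-A)\zeta}.$$
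*For every $L>0$ there is a polygonal Jordan curve in $\{L/8<|\zeta|<8L\}$, surrounding $0$, on which $|\hat\kappa|\ge\frac18\Phi_\kappa(L)^2e^{H}$.*

*Proof.* See Appendix B. ∎

A *chain* is a finite sequence of pairs $(f,k)$ in which consecutive pairs share their image or their kernel. Its moves may be arbitrarily large. The *well* $\Omega_\eta$ is the set of pairs joined to $(f^\star,k^\star)$ by a chain in $\{\mathcal E<\eta P\}$. Images carry the $L^2$ topology and kernels the weak topology.

**Theorem 5 (the well).** *Let $\varepsilon\le\eta\le c$. Every $(f,k)\in\Omega_\eta$ satisfies*
$$\mathrm{err}(f,k)\lesssim(\log1/\eta)^{-1/2}.$$
*If $k^\star$ is $p$-regular, then also $\mathrm{err}(f,k)\le C_\star\eta^{1/(40(1+4p))}$. The well contains the connected component of $(f^\star,k^\star)$ in $\{\mathcal E<\eta P\}$, and it contains a local minimizer of $\mathcal L$.*

*Proof.* Put $\gamma=\eta^{1/5}$ and $\xi=\gamma^{1/4}$. Steps 1 to 4 show that $\mathrm{err}\lesssim L^{-1/2}$ on $\Omega_\eta$ whenever $L\ge1$ satisfies
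$$L\xi\le c\,\Phi_{k^\star_\theta}(L)^2\quad\text{for all unit vectors }\theta.\tag{7}$$
Since $\Phi_{k^\star_\theta}(L)\le1$, this condition implies $L\xi\le1$.

*Step 1: fix a direction.* By (5), Lemma 3 applies to every pair in $\Omega_\eta$, with $k'=k^\star$ and with $C\eta$ in place of $\eta$. Give index $i$ the weight $Na_i^2$. For each pair, the indices that are not good have total weight $O(\gamma^3P)$.

Divide the unit circle into $O(1/\gamma)$ arcs of length at most $\gamma$. Call an arc *heavy* if the indices with $\theta_i$ in it have total weight at least $\gamma^2P$. The other arcs together have weight $O(\gamma P)$. Given any two pairs in $\Omega_\eta$, each heavy arc contains an index that is good for both.

Fix a heavy arc and a direction $\theta$ in it. Let $\kappa=k^\star_\theta$, with $A,B,H$ as in Lemma 4. We have $W_1(k_\theta,k_{\theta_i})\le2|\theta-\theta_i|$ for all $k\in\Delta$. So every pair $(f,k)\in\Omega_\eta$ and each of its good indices in the arc satisfy
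$$W_1(\mu_i*k_\theta,\kappa)\lesssim\gamma.\tag{8}$$

*Step 2: count zeros.* For a probability measure $\nu$ on $[-5,5]$, define
$$q_+(\nu)=\max\{q:\nu([q,\infty))\ge\xi\},\qquad q_-(\nu)=\min\{q:\nu((-\infty,q])\ge\xi\}.$$
Let $\nu^\flat$ be the image of $\nu$ under the nearest-point map onto $[q_-,q_+]$. Then $W_1(\nu,\nu^\flat)\lesssim\xi$.

Suppose $q_+(\mu_i)+q_+(k_\theta)=B+d$ with $d>0$. Then $\mu_i*k_\theta$ gives mass at least $\xi^2$ to $[B+d,\infty)$. Testing (8) with $(s-B)_+$ gives $d\lesssim\gamma/\xi^2=\xi^2$. The same argument applies at $A$.

Thus $\mu_i^\flat*k_\theta^\flat$ is supported in $[A-C\xi^2,B+C\xi^2]$ and lies within $O(\xi)$ of $\kappa$ in $W_1$. For $|\zeta|\le8L$, the function $s\mapsto e^{\zeta s}$ has Lipschitz constant $O(Le^{H(\zeta)})$ on this interval. Hence
$$\big|\widehat{\mu_i^\flat}(\zeta)\,\widehat{k_\theta^\flat}(\zeta)-\hat\kappa(\zeta)\big|\lesssim L\xi\,e^{H(\zeta)}.$$
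By (7), the left side is smaller than $|\hat\kappa|$ on the curve of Lemma 4. Let $\#(\nu)$ be the number of zeros of $\hat\nu$ inside that curve, with multiplicity. Rouché's theorem gives
$$\#(\mu_i^\flat)+\#(k_\theta^\flat)=\#(\kappa).\tag{9}$$
The same argument, applied to $\delta_0*\kappa=\kappa$, gives $\#(\kappa^\flat)=\#(\kappa)$.

*Step 3: the count is conserved.* Follow a chain in $\{\mathcal E<\eta P\}$ from $(f^\star,k^\star)$. A change of image does not affect $\#(k_\theta^\flat)$. At a change of kernel, choose an index in the arc that is good for both pairs. The pairs share their image, so they share $\mu_i$. By (9), $\#(k_\theta^\flat)$ is again unchanged.

Therefore $\#(k_\theta^\flat)=\#(\kappa)$ throughout $\Omega_\eta$. By (9), $\#(\mu_i^\flat)=0$ for every pair in $\Omega_\eta$ and each of its good indices in a heavy arc.

*Step 4: a profile without zeros is sharp.* For such an index, $\log\widehat{\mu_i^\flat}$ is holomorphic on $|\zeta|<L/8$, vanishes at $0$, and has real part at most $5L/8$. Carathéodory's inequality bounds its second Taylor coefficient by $2(5L/8)/(L/8)^2$. That coefficient is half the variance of $\mu_i^\flat$, so
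$$\operatorname{Var}\mu_i\le160/L+C\xi\lesssim1/L.$$
Let $-v$ be the mean of $k$. By Lemma 3(a), $\mu_i$ has mean $\theta_i\cdot v+O(\gamma)$. Apply Lemma 3(b) to the good indices in heavy arcs, with $\beta=C/L$. It gives $\|f-\tau_vf^\star\|^2\lesssim L^{-1/2}P$. The kernel error obeys the same bound, by (5) and
$$\|k*\tau_vf^\star-k^\star*f^\star\|\le\|f-\tau_vf^\star\|+\|k*f-k^\star*f^\star\|.\tag{10}$$

*Step 5: choose $L$.* For any $\kappa=k^\star_\theta$, Jensen's inequality gives $\hat\kappa(\pm L)\ge1$, so $\Phi_\kappa(L)\ge e^{-2L}$. Thus $L=\frac15\log(1/\xi)$ satisfies (7).

If $k^\star$ is $p$-regular, then $\kappa$ has mass at least $c_\star L^{-p}$ within $1/L$ of each of $A$ and $B$. So $\Phi_\kappa(L)\ge(c_\star L^{-p}/e)^2$, and (7) holds for $L=(c\,c_\star^4/\xi)^{1/(1+4p)}$ with $c$ small enough. If this $L$ is less than $1$, the claim follows from $\mathrm{err}\lesssim1$.

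*Step 6: topology.* Let $U=\{\mathcal E<\eta P\}$ and $(f,k)\in U$. The function $\mathcal E(f,\cdot)$ is continuous. So every $(f',k')\in U$ near enough to $(f,k)$ is joined to it in $U$ through $(f,k')$. Hence $\Omega_\eta$ is relatively open and closed in $U$, which gives the claim about the component.

By compactness and lower semicontinuity, a minimizing sequence for $\mathcal E$ in $\Omega_\eta$ has a limit point with $\mathcal E\le\inf_{\Omega_\eta}\mathcal E\le0$. This point lies in $U$, hence in $\Omega_\eta$. Any nearby pair of lower energy would also lie in $\Omega_\eta$, so the point is a local minimizer. ∎

**Remark.** By (5), a no-blur solution improves on the truth by only $O(\varepsilon P)$. If its error is of order one, Theorem 5 places a barrier of order $P$ between the two.

It remains to enter the well. One convex solve does this.

**Theorem 6 (the wide start).** *If $\mathcal L(f,u)\le\mathcal L(f^\star,u)+\varepsilon P$, then $\mathcal E(f,u)\le4P$, $m_f(\mathbb T)\lesssim\varepsilon P$, and*
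$$\|f-f^\star\|^2\lesssim\varepsilon^{1/5}P.$$

*Proof.* By (2) and (4), $\mathcal E(f^\star,u)\le3P+C\varepsilon P$. So $\mathcal E(f,u)\le4P$ and $f$ is tame. Put $q=u*(u-k^\star)*f^\star$. Apply (5) to $(f,u)$ and $(f^\star,u)$ and subtract. Since $u$ is symmetric and $m_{f^\star}(\mathbb T)\le P/N$, we get
$$\|u*(f-f^\star)\|^2+2\langle q,f-f^\star\rangle+\lambda m_f(\mathbb T)\le C\varepsilon P.\tag{11}$$

*Step 1: a one-dimensional inequality.* Let $Y,Y'$ be uniform on $[-2,2]$ and let $Z$ have law $k^\star_{\theta_i}$, all independent. Define
$$V_i(s)=\tfrac12\mathbb E|s-Y-Z|-\tfrac12\mathbb E|s-Y-Y'|.$$
Then $V_i'(s)=\mathbb P(Y+Z\le s)-\mathbb P(Y+Y'\le s)$, and $V_i=0$ for $|s|\ge4$. Since $\mathbb EZ=0$ and $|Z|\le1$, for $0\le s\le3$ we have
$$V_i'(s)=\frac{s^2}{32}-\frac{\mathbb E(s-2-Z)_+}4\ge\frac{s^2}{32}-\frac{(s-1)_+}8\ge0.$$
The first inequality holds because, by convexity, the worst case is $Z=\pm1$. For $s\ge3$ we have $\mathbb P(Y+Z\le s)=1$, so again $V_i'\ge0$. Replacing $Z$ by $-Z$ gives $V_i'\le0$ for $s\le0$. Therefore
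$$0\ge V_i(s)\ge V_i(0)=\tfrac12\big(1+\tfrac14\mathbb EZ^2\big)-\tfrac23\ge-\tfrac16.\tag{12}$$

*Step 2: the linear term.* We have $u*(u-k^\star)*S_i=-a_iV_i'(s)$. By (3), (R1) and Lemma 2,
$$\langle q,f-f^\star\rangle=-\sum_ia_i\int_{Q_i}V_i'(s)(f-S_i)+O(\varepsilon P).$$
Let $\chi$ equal $1$ on $[-4,4]$ and decrease linearly to $0$ at $\pm N$. Put $\widetilde V_i=V_i-V_i(0)\chi$. Then $0\le\widetilde V_i\le\frac16$, and $\widetilde V_i$ vanishes at $0$ and $\pm N$. Integrating by parts in $s$,
$$-\int_{Q_i}\widetilde V_i'\,(f-S_i)=\int_{Q_i}\widetilde V_i\,d(\theta_i\cdot Df)\ge-\tfrac16(\theta_i\cdot Df)^-(Q_i).$$
Since $\|\chi'\|_{L^2(Q_i)}\lesssim1$, replacing $V_i$ by $\widetilde V_i$ costs at most
$$C\sum_ia_i\|f-S_i\|_{L^2(Q_i)}\lesssim\Big(P\sum_ia_i^2\Big)^{1/2}\le P/\sqrt N.$$
With (6), this gives $2\langle q,f-f^\star\rangle\ge-\frac16m_f(\mathbb T)-C\varepsilon P$. As $\lambda\ge\frac13$, (11) now yields
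$$\|u*f-u*f^\star\|^2+m_f(\mathbb T)\lesssim\varepsilon P.$$

*Step 3: remove $u$.* Apply Lemma 3 with $k=k'=u$, $\eta=C\varepsilon$ and $\gamma=\varepsilon^{2/5}$. Because $u_{\theta_i}$ has mean zero, the second moments of $\mu_i*u_{\theta_i}$ and $u_{\theta_i}$ differ by exactly $\int s^2d\mu_i$. By part (a), this is $O(\gamma)$ for good $i$. Part (b) with $v=0$ gives
$$\|f-f^\star\|^2\lesssim(\sqrt\gamma+\varepsilon/\gamma^2)P\lesssim\varepsilon^{1/5}P.\qquad∎$$

We can now prove the main result.

**Theorem 7 (global recovery).** *For every kernel $k^\star$, the first sweep of Algorithm 1 satisfies*
$$\|f^1-f^\star\|^2+\|(k^1-k^\star)*f^\star\|^2\lesssim\varepsilon^{1/5}P.$$
*For all $t\ge1$ in Algorithm 1, and for all $t\ge\lceil1/\varepsilon\rceil$ in Algorithm 2,*
$$\mathrm{err}(f^t,k^t)\le\begin{cases}C(\log1/\varepsilon)^{-1/2}&\text{for every }k^\star,\\ C_\star\,\varepsilon^{1/(200(1+4p))}&\text{for }p\text{-regular }k^\star.\end{cases}$$

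*Proof.* Put $\eta=C\varepsilon^{1/5}$ with $C$ large. For the second claim it suffices, by Theorem 5, to place the iterates in $\Omega_\eta$.

*Step 1: Algorithm 1.* Theorem 6 and (5) give $\mathcal E(f^1,k^\star)<\eta P$. Along the chain
$$(f^\star,k^\star),\ (f^1,k^\star),\ (f^1,k^1),\ (f^2,k^1),\ (f^2,k^2),\dots$$
the energy is nonincreasing from the second term on. So all these pairs lie in $\Omega_\eta$. The bound for the first sweep follows from Theorem 6, (5), and (10) with $v=0$.

*Step 2: a descent inequality for Algorithm 2.* By Theorem 6 and Lemma 2, $\mathcal E(f^0,u)\le4P$ and $\mathrm{TV}(f^0)=(1+O(\varepsilon))P$. Write $f,k,r,g$ for the current quantities and $f',k'$ for the next iterates. Assume inductively that $\mathcal L(f,k)\le\mathcal L_0$. Then $f$ is tame and $\|r\|^2\le\mathcal L_0$.

The new residual is $r'=r+k'*(f'-f)+(k'-k)*f$. By (2), $\|(k'-k)*f\|^2\le28P|k'-k|^2$. Expanding the square,
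$$\|r'\|^2\le\|r\|^2+2\langle r,k*(f'-f)\rangle+\int g\,d(k'-k)+R,$$
where
$$\begin{aligned}R&=2\sqrt{\mathcal L_0}\,|k'-k|\,\|f'-f\|+2\|f'-f\|^2+56P|k'-k|^2\\&\le\frac{|k'-k|^2}{2\alpha_k}+(2+4\alpha_k\mathcal L_0)\|f'-f\|^2\le\frac{\mathrm{KL}(k'\|k)}{\alpha_k}+\frac{\|f'-f\|^2}{4\alpha_f}.\end{aligned}$$
The last step uses Pinsker's inequality. The definition of $f'$ gives
$$2\langle r,k*(f'-f)\rangle+\lambda\big(\mathrm{TV}(f')-\mathrm{TV}(f)\big)\le-\frac{\|f'-f\|^2}{2\alpha_f}.\tag{13}$$
For $\bar k\in\Delta$ with $\mathrm{KL}(\bar k\|u)<\infty$, the formula for $k'$ gives the usual three-point identity (Beck and Teboulle, 2003):
$$\alpha_k\int g\,d(k'-\bar k)+\mathrm{KL}(k'\|k)=\mathrm{KL}(\bar k\|k)-\mathrm{KL}(\bar k\|k').$$
Combining these with the convexity of $\mathcal L(f,\cdot)$, we obtain
$$\mathcal L(f',k')\le\mathcal L(f,\bar k)+\frac{\mathrm{KL}(\bar k\|k)-\mathrm{KL}(\bar k\|k')}{\alpha_k}-\frac{\|f'-f\|^2}{4\alpha_f}.\tag{14}$$
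The choice $\bar k=k$ shows that the energy is nonincreasing, which closes the induction. With (5), it also gives $\sum_t\|f^{t+1}-f^t\|^2\lesssim\alpha_fP$. Moreover, (13) implies $\mathcal L(f',k)\le\mathcal L(f,k)$.

*Step 3: Algorithm 2 enters the well.* Let $T=\lceil1/\varepsilon\rceil$. By Cauchy–Schwarz,
$$\sum_{t<T}\|f^{t+1}-f^t\|\lesssim\Big(\frac{\varepsilon P}{1+\alpha_k\mathcal L_0}\Big)^{1/2}.$$
By (13), step $t$ increases $\lambda\mathrm{TV}$ by at most $2\sqrt{\mathcal L_0}\|f^{t+1}-f^t\|$. Hence for $t\le T$,
$$\|f^t-f^\star\|^2\lesssim\varepsilon^{1/5}P,\qquad\mathrm{TV}(f^t)\le P+C\sqrt\varepsilon\,P.$$

Let $\bar k$ be $k^\star$ convolved with the uniform probability measure on $B_\varepsilon$. Its density is at most $1/(\pi\varepsilon^2)$, and that of $u$ is at least $1/(8\pi)$. So $\mathrm{KL}(\bar k\|u)\le\log(8/\varepsilon^2)$. By Lemma 2 and (2), both $\mathcal E(f^t,k^\star)$ and $\mathcal E(f^t,\bar k)$ are $O(\varepsilon^{1/5}P)$ for $t\le T$. Averaging (14) over $t<T$ and using monotonicity,
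$$\mathcal E(f^T,k^T)\lesssim\varepsilon^{1/5}P+\varepsilon\log(8/\varepsilon^2)P\lesssim\varepsilon^{1/5}P.$$
So the chain
$$(f^\star,k^\star),\ (f^T,k^\star),\ (f^T,k^T),\ (f^{T+1},k^T),\ (f^{T+1},k^{T+1}),\dots$$
stays in $\{\mathcal E<\eta P\}$. ∎

### 4.1 Robustness

Theorem 7 holds simultaneously for all noise of level $\sigma$. Two cases are of particular interest.

*Adversarial noise.* Condition (4) holds whenever $\|n\|\le\sigma\sqrt P$. This is the right scale: the perturbation $n=f^\star-k^\star*f^\star$ has norm at most $\sqrt P$ and removes all trace of the kernel from the data.

*Strong pixel noise.* The TV term in (4) admits large oscillating noise, as in Meyer (2001). Suppose that $P\ge1$, that the torus has $M\times M$ pixels with $M$ a power of two, and that the unit of length spans $K$ pixels. Let $n$ be constant on pixels, with independent $\mathcal N(0,\sigma_0^2)$ values.

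With probability at least $1-1/M$, all orthonormal Haar coefficients of $n$ are $O(\sigma_0\sqrt{\log M}/K)$. By Poincaré's inequality, the Haar wavelet coefficients of $\varphi$ at any one scale have $\ell_1$ norm $O(\mathrm{TV}(\varphi))$. Its constant coefficient is at most $\|\varphi\|$. Summing over scales, (4) holds with
$$\sigma\lesssim\sigma_0(\log M)^{3/2}/K.$$
So when the blur spans many pixels, the noise per pixel may exceed the whole contrast of the image.

**Remark.** *Is the logarithm necessary?* In Theorem 5 it is, if the bound is to be uniform in the kernel. Let $G_s$ be the centered Gaussian of covariance $sI$, conditioned on $B_1$. Take $n=0$ and $k^\star=G_{s_0}$ with $s_0=1/(2\log(1/\eta))$. The path $(G_s*f^\star,G_{s_0-s})$, $0\le s\le s_0$, has $\mathcal E\le Ce^{-1/s_0}P<\eta P$. It ends at a no-blur pair. By (3), that pair has error at least of order $\sqrt{s_0}$ whenever $\sum_iNa_i^2$ is comparable to $P$.

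### 4.2 Implementation Details

**Inexact solves.** Algorithm 1 need not be run exactly. The proof only requires that the first two subproblems be solved to accuracy $\varepsilon P$, and that later updates not increase $\mathcal L$. In Algorithm 2, $\varepsilon$ may be replaced by any upper bound that is at most $c$.

**The flat start.** For centrally symmetric kernels, such as circular defocus and straight motion, $u$ may be replaced by the uniform kernel on $B_2$. This requires $\lambda\ge2$ and $\operatorname{supp}k^\star\subset B_{r_0}$, for an absolute constant $r_0\in(0,1]$.

Only Step 1 of Theorem 6 needs a new argument. Now $Y$ and $Y'$ are semicircular. The function $p_s(x)=\mathbb P(|Y+x|\le s)/s$ extends continuously to $s=0$, and unimodality gives $p_s(0)>\mathbb Ep_s(Y')$ for $0\le s\le3$. By compactness, $p_s(x)\ge\mathbb Ep_s(Y')$ for these $s$ and $|x|\le r_0$. For $s\ge3$ this inequality is trivial. Since $Z$ is symmetric, $sV_i'(s)\ge0$. Thus $0\ge V_i\ge V_i(0)\ge-1$, which suffices in Step 2 when $\lambda\ge2$.

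## 5 Scaling to Arbitrary Images

Fix a nonconstant image $g$ on the unit torus, and let $k_h$ denote the kernel $k$ dilated by the factor $h$. With data $b=k_h^\star*g+n_h$, consider the objective
$$\|k_h*f-b\|^2+\lambda h\,\mathrm{TV}(f).\tag{15}$$
Rescaling space by $1/h$ and dividing by $h^2$ turns (15) into (1), with $f^\star=g(h\,\cdot)$ and $P=\mathrm{TV}(g)/h$.

Let $J$ be the jump set of $g$, with jump height $a$ and normal $\theta$, and let $\mathcal H^1$ denote length. The *edge measure* $w$ on the unit circle is the image of $a^2\mathcal H^1|_J$ under $\theta$.

**Lemma 8.** *For every $N$, the image $g(h\,\cdot)$ is $N$-resolved for all sufficiently small $h$. Moreover, as $h\to0$, uniformly for $v$ in bounded sets,*
$$h^{-1}\|\tau_{hv}g-g\|^2\to\int|v\cdot\theta|\,dw(\theta).\tag{16}$$

*Proof.* See Appendix C. ∎

**Corollary 9.** *Let $\|n_h\|^2=o(h)$, and run Algorithm 1 on (15). For every $g$ and every $k^\star$,*
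$$\sup_{t\ge1}\ \min_{|v|\le2h}\|f^t-\tau_vg\|^2=o(h).$$
*If $w$ has infinite support, as it does when $g$ has a curved edge, then the kernels $k^t$, recentered to mean zero, converge weakly to $k^\star$ as $h\to0$, uniformly in $t\ge1$. The same holds for Algorithm 2, with a suitable $\varepsilon=\varepsilon(h)\to0$ and $t\ge\lceil1/\varepsilon\rceil$.*

*Proof.* By Lemma 8 we may let $N\to\infty$ as $h\to0$. Also $\sigma=\|n_h\|/\sqrt{h\,\mathrm{TV}(g)}\to0$. Theorem 7 gives $\mathrm{err}\to0$ uniformly in $t$, which proves the first claim.

For a signed measure $\omega$ of mass zero,
$$\|\omega_h*g\|^2=-\tfrac12\iint\|\tau_{hv}g-\tau_{hv'}g\|^2\,d\omega(v)\,d\omega(v').$$
By (16), uniformly over differences $\omega$ of probability measures on $B_4$,
$$\frac{\|\omega_h*g\|^2}h\to-\frac12\iiint|\theta\cdot(v-v')|\,d\omega\,d\omega\,dw=\iint\omega_\theta\big((-\infty,s]\big)^2\,ds\,dw(\theta).\tag{17}$$

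Translate each iterate $k^t$ by the vector attaining the minimum in $\mathrm{err}$. Let $k$ be a weak limit of such translates along any sequence with $h\to0$. The limit in (17) is weakly continuous in $\omega$, so it vanishes at $\omega=k-k^\star$. Thus $k_\theta=k^\star_\theta$ for infinitely many $\theta$.

We finish as in Rényi (1952). The Fourier transform of $\omega$ is entire and vanishes on infinitely many lines through $0$. So does each homogeneous term of its Taylor series, and each term is therefore zero. Hence $k=k^\star$. The means converge as well, so the recentered kernels have the same limit. ∎

For comparison, (17) shows that the blurred image has squared error of exact order $h$ when $w$ has infinite support and $k^\star\ne\delta_0$. The algorithms remove all but a vanishing fraction of it.

## 6 Conclusion

The TV objective has the wrong global minimizer, but it also has a well around the truth, and a wide start finds that well. Alternating minimization and mirror descent therefore recover arbitrary blur kernels without a kernel penalty, edge selection or late normalization.

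The results concern the continuum model, with blur small compared with the geometry of the image. They bound the error of all late iterates but do not assert that the iterates converge. The exponents are small and have not been optimized. The flat start for asymmetric kernels, and PRIDA with its coordinatewise step sizes, remain open.

## Appendix

### A. Details of Lemma 3

**Good indices.** Let $F_i(s)=(2N)^{-1}\int_{-N}^Nf(s,y)\,dy$, so that $DF_i=\nu_i^+-\nu_i^-$. Put $I=(-14,14)$ and
$$r=k*f-k'*f^\star,\qquad\rho_i=\|k_{\theta_i}*F_i-k'_{\theta_i}*S_i\|_{L^2(I)}.$$
For $s\in I$, let $\mathcal A\varphi(s)=(2N)^{-1}\int_{|y|<N-2}\varphi(s,y)\,dy$. We compare $\rho_i$ with $\mathcal A(k*f-k'*S_i)$ using three facts.

- For $|v|\le2$, the functions $\mathcal A\tau_v(f-S_i)$ and $(F_i-S_i)(\cdot-\theta_i\cdot v)$ differ by $(2N)^{-1}$ times an integral over a set of $y$ of length $4$. Their distance in $L^2(I)$ is therefore at most $N^{-1}\|f-S_i\|_{L^2(Q_i)}$.
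- The function $(k-k')*S_i$ depends only on $s$ and is bounded by $a_i$. The operator $\mathcal A$ multiplies it by $1-2/N$.
- Since $k*f-k'*S_i=r+k'*(f^\star-S_i)$, Cauchy–Schwarz bounds $\|\mathcal A(k*f-k'*S_i)\|_{L^2(I)}$ by $(2N)^{-1/2}\big(\|r\|_{L^2(Q_i)}+\|f^\star-S_i\|_{L^2(Q_i)}\big)$.

Together they give
$$N\rho_i^2\lesssim\|r\|^2_{L^2(Q_i)}+\|f^\star-S_i\|^2_{L^2(Q_i)}+N^{-1}\big(\|f-S_i\|^2_{L^2(Q_i)}+a_i^2\big).$$
Thus $\sum_iN\rho_i^2\lesssim\eta P$. Also $\sum_iN|\nu_i^-|\lesssim\eta P$ by (6).

Call $i$ good if $\rho_i+|\nu_i^-|\le\gamma a_i$. Any other index satisfies $a_i^2\le4\rho_i^2/\gamma^2+2|\nu_i^-|/\gamma$, because $a_i\le1$. Summing gives $\sum_{i\notin\mathcal G}Na_i^2\lesssim\eta P/\gamma^2$.

**Part (a).** Let $i$ be good. Let $\psi$ be Lipschitz and compactly supported in $I$, with $|\psi|+|\psi'|\lesssim1$. Integration by parts gives
$$\iint\psi(s+s')\,dk_{\theta_i}(s')\,d\nu_i^+(s)=a_i\int\psi\,dk'_{\theta_i}+O(\gamma a_i).\tag{18}$$
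First take $\psi\ge0$, vanishing on $[-2,2]$ and equal to $1$ for $3\le|s|\le12$. This yields
$$\nu_i^+(\{5\le|s|\le10\})\lesssim\gamma a_i.\tag{19}$$
Next take $\psi=\chi\varphi$, where $\chi$ is a cutoff equal to $1$ on $[-7,7]$ and supported in $[-8,8]$. With $\varphi=1$, (18) and (19) give $\nu_i^+([-5,5])=a_i(1+O(\gamma))$. With $\varphi$ an arbitrary $1$-Lipschitz function vanishing at $0$, they give (a).

**Part (b), away from the edges.** Put $X=\eta P+\sum_{i\notin\mathcal G'}Na_i^2$. Inside $Q_i$, define the strips
$$U_i=\{|s|<9,\ |y|<N\},\qquad U_i'=\{|s|\le8,\ |y|\le N-1\}.$$
Let $U$ and $U'$ be their unions over $i\in\mathcal G'$.

Fix a smooth $\phi$ with $\mathbf 1_{B_5}\le\phi\le\mathbf 1_{B_6}$. Then $\mathbf 1_{B_3}\le\phi*k\le\mathbf 1_{B_8}$. Put $\widetilde m=m_f+|Df|/N$. Integrate $(\phi*k)(x-\cdot)$ against $|Df|=m_f+z\cdot Df$, and replace $z$ by $z(x)$ using (R3). This gives
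$$|Df|(x+B_3)\le|\nabla\phi*k*f|(x)+C\widetilde m(x+B_8).$$
The Sobolev–Poincaré inequality and the bound $0\le f\le1$ now give
$$\int_{x+B_1}|f-k*f|^2\lesssim\min\{1,|Df|(x+B_3)^2\}\lesssim|\nabla\phi*k*f|^2(x)+\widetilde m(x+B_8).\tag{20}$$

We have $\nabla\phi*k*f=\nabla\phi*r+(\nabla\phi*k')*f^\star$, and (3) applies to the last term. The function $\nabla\phi*k'*S_i$ is $O(a_i)$ and vanishes for $|s|>8$. So the right side of (20), integrated over $x\notin U'$, is $O(X+\sum_ia_i^2)=O(X)$.

Every point outside $U$ is at distance at least $1$ from $U'$. Fubini's theorem therefore gives $\int_{\mathbb T\setminus U}|f-k*f|^2\lesssim X$. Applying (3) to $k*f-\tau_vf^\star=r+(k'-\delta_v)*f^\star$, we conclude that
$$\int_{\mathbb T\setminus U}|f-\tau_vf^\star|^2\lesssim X.\tag{21}$$

**Part (b), at the edges.** By (R1) and (R2), replacing $\tau_vf^\star$ by $\tau_vS_i$ on all the squares costs $O(P/N)$ in squared norm. Let $i\in\mathcal G'$. The step $\tau_vS_i$ jumps at $s_i=\theta_i\cdot v$. For almost every $y$, $s\in(s_i,9)$ and $s'\in(9,10)$,
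$$|f-\tau_vS_i|^2(s,y)\le2\,|D_sf(\cdot,y)|([s,10])+2\,|f-\tau_vS_i|^2(s',y).$$
Integrate in $s$, $s'$ and $y$, and argue in the same way to the left of $s_i$. The result is
$$\int_{U_i}|f-\tau_vS_i|^2\lesssim N\int_{[-10,10]}|s-s_i|\,d(\nu_i^++\nu_i^-)+\int_{Q_i\setminus U_i}|f-\tau_vS_i|^2.$$
By (19) and the hypothesis on $\mu_i$, the first term is $O(Na_i(\sqrt\beta+\gamma))$. By (21), the second terms sum to $O(X)$. Summing over $\mathcal G'$ with (R1), and adding (21), proves (b). ∎

### B. Details of Lemma 4

Write $\Phi=\Phi_\kappa$. For $\operatorname{Re}\zeta\ge0$,
$$|\Phi(\zeta)|=|\hat\kappa(\zeta)|e^{-H(\zeta)}\cdot|\hat\kappa(-\zeta)|e^{-H(-\zeta)}.\tag{22}$$
Both factors are at most $1$, so each is at least $|\Phi(\zeta)|$. Choose a positive integer $m$ with $\Phi(L)/4\le2^{-m}<\Phi(L)/2$, and put
$$\Psi(\zeta)=\Phi(\zeta)\Big(\frac{4L\zeta}{(L+\zeta)^2}\Big)^m.$$

On the half annulus $D=\{\operatorname{Re}\zeta\ge0,\ L/8\le|\zeta|\le8L\}$ we have $|L+\zeta|^2\ge L^2+|\zeta|^2$. Hence $|\Psi|\le2^m|\Phi|$ on $D$, and $|\Psi|\le2^{-m}$ on its two semicircles. Also $\Psi(L)=\Phi(L)$.

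Consider the component of $\{\zeta\in D:|\Psi|>\Phi(L)/2\}$ that contains $L$. It avoids the semicircles, so by the maximum principle it meets the imaginary axis. It is relatively open and invariant under conjugation. It therefore contains a simple polygonal arc in the first quadrant that joins the two axes and touches them only at its endpoints. On this arc,
$$|\Phi|\ge2^{-m}\Phi(L)/2\ge\Phi(L)^2/8.$$
Reflecting the arc in both axes produces a Jordan curve around $0$. The required bound holds on it by (22) and conjugation symmetry. ∎

### C. Details of Lemma 8

We use the following facts from Ambrosio et al. (2000, Chapter 3).

- Up to an $\mathcal H^1$-null set, $J$ is covered by countably many $C^1$ graphs with normal $\theta$, and $Dg|_J=a\theta\,\mathcal H^1|_J$.
- At each $x\in J$, the blow-ups $g(x+h\,\cdot)$ converge in $L^1_{\rm loc}$ to a step of height $a(x)$ and normal $\theta(x)$.
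- On almost every line of a given direction, $g$ has bounded variation and jumps exactly at the points of $J$, with heights $a$. These variations are locally integrable over the family of lines.

**The limit (16).** For a $[0,1]$-valued function $\varphi$ of bounded variation on the line,
$$\frac1h\int|\varphi(s+h)-\varphi(s)|^2ds=\iint\Big(1-\frac{|s-s'|}h\Big)_+dD\varphi(s)\,dD\varphi(s').$$
This is at most $|D\varphi|(\mathbb R)$, and it tends to the sum of the squared jumps. Apply this on lines parallel to $v$, using a partition of unity to localize the integral. Dominated convergence and the area formula give the limit $\int_Ja^2|v\cdot\theta|\,d\mathcal H^1$; compare Poliakovsky (2017). By (2), the left side of (16) is $2\mathrm{TV}(g)$-Lipschitz in $v$, so the convergence is locally uniform.

**The field.** Fix $N$ and a small $\vartheta>0$. Choose a smooth field $z_0$ with $|z_0|\le1$ and with $\int z_0\cdot Dg$ close to $\mathrm{TV}(g)$. Note that
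$$\int_J|z_0-\theta|^2a\,d\mathcal H^1\le2\Big(\mathrm{TV}(g)-\int z_0\cdot Dg\Big).$$
We may therefore arrange that $\int z_0\cdot Dg\ge(1-1/N)\mathrm{TV}(g)$, and that $|z_0-\theta|\le1/(2N)$ on $J$ outside a set of $|Dg|$-measure at most $\vartheta/2$.

By the theorems of Lusin and Egorov, there is a compact $J_0\subset J$ with $\int_{J\setminus J_0}a\,d\mathcal H^1\le\vartheta$ and the following properties. It is a finite disjoint union of compact subsets of $C^1$ graphs with normal $\theta$. On it, $a$ and $\theta$ are continuous, $|z_0-\theta|\le1/(2N)$, and the blow-ups converge uniformly.

**The squares.** Along each graph, start at the first point of its piece of $J_0$. Repeatedly select the first point of that piece at arclength at least $2Nh(1+\vartheta)$ beyond the previous one. Center at each selected point $x_i$ a square of side $2Nh$, aligned with $\theta_i=\theta(x_i)$.

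For small $h$ these $O(1/h)$ squares are disjoint. The arcs of length $2Nh(1+\vartheta)$ starting at the $x_i$ do not overlap, cover $J_0$, and lie in a shrinking neighborhood of it. Hence
$$2Nh(1+\vartheta)\sum_i\delta_{x_i}\rightharpoonup\mathcal H^1|_{J_0}.\tag{23}$$
Rescale the squares by $1/h$ to obtain the $Q_i$. Let $S_i$ be the blow-up limit at $x_i$, and let $z=z_0(h\,\cdot)$.

**The conditions.** Recall that $P=\mathrm{TV}(g)/h$. Condition (R3) holds for small $h$, since $\mathrm{Lip}(z)=O(h)$ and $\|\operatorname{div}z\|=O(1)$.

The first part of (R1) follows from (23). By uniform convergence of the blow-ups, $f^\star-S_i$ has squared norm $o(1)$ on $Q_i+B_8$, uniformly in $i$. This gives the second part of (R1). It also shows that the squares contribute $o(1/h)$ to (R2).

The contribution to (R2) from outside the squares is
$$\|\tau_vf^\star-f^\star\|^2-\sum_i2Na_i^2|v\cdot\theta_i|+o(1/h).$$
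By (16) and (23), $h$ times this quantity converges, uniformly for $|v|\le8$, to
$$\int_Ja^2|v\cdot\theta|\,d\mathcal H^1-\frac1{1+\vartheta}\int_{J_0}a^2|v\cdot\theta|\,d\mathcal H^1\le8\vartheta\big(1+\mathrm{TV}(g)\big).$$
Choosing $\vartheta$ so that the right side is less than $\mathrm{TV}(g)/N$ proves (R2). ∎
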